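# Data Removal from Arbitrary Learning Pipelines: Optimal Algorithms and Limitations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to delete user data from a learning pipeline about which nothing is assumed, such as cross-validation over non-convex learners. The pipeline is a black box with bounded output, averaged over large random subsamples, and we count how often it must be run while half of its $n$ users leave. Using the infinitesimal jackknife to maintain a short list of users who may become influential, we give an online $(\epsilon,\delta)$-unlearning algorithm. For polynomially small $\delta$, it needs $\tilde O(\sqrt n)$ runs in total when requests are adaptive and data dependent but no user is ever much more likely than average to leave next. For uniformly random requests it needs $\tilde O\big(\exp\sqrt{2\ln(1/\beta)\ln(1/\delta)}\big)=n^{o(1)}$ runs, where $\beta$ is the fraction of data that a subsample omits. We also give a version that discards the data and has polylogarithmic storage. Finally, we prove that both run counts are optimal up to logarithmic factors, and that worst-case requests or exact unlearning force $\tilde\Omega(n)$ runs.

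## 1 Introduction

The right to be forgotten, as written into laws such as the GDPR and the CCPA, lets people withdraw their data from the organizations that hold it. Machine unlearning extends this right to models. After a deletion, the published model should look as if it had been built without the deleted record.

Building a model involves more than fitting it. Features are screened, candidates are compared and hyperparameters are tuned, all on the same users' data. Suriyakumar and Wilson [1] showed that this matters: Newton and infinitesimal jackknife (IJ) updates can lose their certificates once a single regularization parameter is chosen by cross-validation. They asked for a treatment of deletion that covers the whole pipeline.

So *how often must a pipeline be re-run in order to forget its users?* Real pipelines have no useful convexity, smoothness or sensitivity bounds. Retraining and sharding tolerate this, but when each run uses a constant fraction of the data, they spend a constant number of runs per request. Re-running on a fixed schedule is cheaper, but it fails for a user who determined the outcome.

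We answer the question up to logarithmic factors. The answer depends on how predictable the requests are. Call them *$R$-unpredictable* if no user ever has conditional probability above $1/R$ of being next. Suppose a run may omit a fixed fraction $\beta$ of the data, and write $b=\ln(1/\beta)$. For fixed $\epsilon$ and accuracy, the optimal total number of runs for $n/2$ deletions is as follows.

| Requests | Optimal number of runs | When $\delta=n^{-C}$ |
|---|---|---|
| Arbitrary | $n$ | $n$ |
| $R$-unpredictable, $n^{\Omega(1)}\le R\le n/10$ | $\min\big\{n,\ \frac nR\exp\sqrt{\frac14\ln^2R+2b\ln\frac1\delta}\big\}$ | $n/\sqrt R$ |
| Uniformly random | $\min\big\{n,\ \exp\sqrt{2b\ln\frac1\delta}\big\}$ | $n^{o(1)}$ |

We make three contributions.

- *Unlearning without assumptions on the pipeline.* Our algorithm attains these rates for every dataset and every pipeline with bounded output (Theorem 1). Each run may use, for example, 99% of the data.
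- *Unlearning without the data.* A table of polylogarithmic size supports $\tilde\Omega(\sqrt R)$ unpredictable deletions, or $n^{1-c}$ random ones, with no further runs (Theorem 2).
- *Matching limitations.* No black-box method improves any row of the table, even if it only has to choose between a perfect candidate and a useless one (Theorem 3).

## 2 Related Work

Machine unlearning was introduced by Cao and Yang [2]. Ginart et al. [3] studied its amortized cost, using random requests in their runtime analysis. The Newton and IJ methods [1, 4, 5] assume convexity and smoothness, and treat hyperparameters as fixed. Sharding [6] applies to any learner, but saves work only by making each training set small.

Several works go beyond one optimization problem by using structure. Ullah and Arora [7] treat algorithms built from structured adaptive queries. Recent papers unlearn particular pipelines that contain a selection step [8] or a curation step [9]. Gunn [10] predicts the effect of deletions when training and measurement together form a stable arithmetic circuit.

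Arbitrary black boxes have been studied in differential privacy [11, 12]. When each run uses a constant fraction of the data, Steinke and Steinke [12] show that the number of runs must be exponential in $1/\epsilon$. Unlearning $m$ users through group privacy therefore costs exponentially in $m$. Our lower bound adapts their device of a hidden set that every evaluation intersects.

Our upper bound is closest to Soloff, Barber and Willett [13], who prove that bagging makes any bounded algorithm stable on average over one deleted point. Lemma 2(a) is their inequality. An average guarantee leaves some users unprotected, and these users change as deletions accumulate. Our main task is to find them before they leave. For this we use the IJ for bagged estimators [14] and the level-one inequality from Boolean analysis [15].

Adaptive requests were formalized by Gupta et al. [16], and Cianfarani and Cohen [17] compare models of requester behavior. Our unpredictability condition is the smoothed adversary of online learning [18]. To our knowledge, no earlier method certifies an arbitrary pipeline, run on a constant fraction of the data, with $o(n)$ runs and $\delta\ll1/n$.

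## 3 Methods and Results

**Learning.** Let $S_0$ be a dataset of $n$ users, of whom $m\le n/2$ will leave, and put $N=n-m$. A *pipeline* is an arbitrary, possibly randomized map $g$ from datasets to the unit ball of a separable Hilbert space. Its output may be a fitted model or the validation error of one hyperparameter setting. A *run* is one evaluation of $g$, with fresh randomness, on a subset of the data currently held.

Fix $\beta\in(0,1/2]$ and a subsample size $1\le s\le(1-\beta)N$, and let $b=\ln(1/\beta)$. The learner aims at
$$P(X)=\mathbb E\,g(W),\qquad W\text{ a uniformly random }s\text{-subset of }X. \tag{1}$$
If $g$ splits $W$ into training and validation parts and returns the validation error, then (1) is Monte Carlo cross-validation. If $g$ returns a model, then (1) is the bagged model. When $m\le\beta n$ we may take $s=\lfloor(1-2\beta)n\rfloor$. Longer streams are handled by making the parameters a step function of the dataset size and restarting at each step.

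**Unlearning.** At time $t$ a user $u_t\in S_{t-1}$ leaves, we set $S_t=S_{t-1}\setminus\{u_t\}$, and the mechanism releases $Y_t$. The requester may know $g$, the data, the earlier releases and the mechanism's internal state.

**Definition 1** ($(\epsilon,\delta)$-unlearning). A mechanism is $(\epsilon,\delta)$-unlearning for a learner $A$ against a class of requesters if, for every $g$, $S_0$, requester in the class, $t\le m$ and event $E$,
$$\Pr\big((u_{1:t},Y_t)\in E\big)\le e^\epsilon\Pr\big((u_{1:t},A(S_t))\in E\big)+\delta,$$
and likewise with the two pairs exchanged. Here $A(S_t)$ uses fresh randomness.

For fixed request sequences this is the usual comparison with retraining [1, 4, 5]. We consider two classes of requesters.

**Assumption 1** (Unpredictable requests). For a known integer $1\le R\le N$, we have $\Pr(u_t=i\mid\text{past})\le1/R$ for all $i$ and $t$.

**Assumption 2** (Uniform requests). Given the past, $u_t$ is uniform on $S_{t-1}$.

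The case $R=1$ allows all requesters. If users leave at rates that depend on their data and on the releases, but differ by at most a factor $\kappa$, then Assumption 1 holds with $R=\lfloor N/\kappa\rfloor$. Assumption 2 describes i.i.d. records that are deleted in an order unrelated to their contents.

### 3.1 Unlearning models obtained via arbitrary pipelines

Write $D_i(X)=P(X\setminus\{i\})-P(X)$ for the influence of user $i$, which is zero if $i\notin X$. Few users have large influence, so it is tempting to re-run the pipeline only when one of them leaves. However, influence can be masked. A user may have none until several similar users have left.

We therefore measure influence on random subsets of the data, which rehearse future deletions. Anyone who is influential in some rehearsal goes on a watch list $\mathcal W$. The parameters below are set in Appendix A.2.

> **Algorithm 1: Watch-List IJ Online Unlearning**
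>
> **Estimate$(X)$:** Average $g$ over $B$ independent uniform $s$-subsets of $X$.
>
> **Probe$(X)$:** Draw a uniform $r$-subset $V$ of $X$, then independent uniform $s$-subsets $W_1,\dots,W_B$ of $V$. With $\nu=1-s/r$, compute for every $i\in V$
> $$\hat D_i=\frac1B\sum_{j=1}^B g(W_j)\Big(\frac{\mathbf 1[i\notin W_j]}{\nu}-1\Big).$$
> Flag $i$ if $\|\hat D_i\|>2\zeta/3$. If at most $H$ users are flagged, add them to $\mathcal W$.
>
> **Training:** Start with $\mathcal W=\emptyset$. Make $J\lceil\beta^{-k}\rceil$ probes of $S_0$ and set $\hat P_0=\text{Estimate}(S_0)$.
>
> **On request $u_t$:**
> 1. If $w$ divides $t$, make $J$ probes of $S_t$ and set $\hat P_t=\text{Estimate}(S_t)$.
> 2. Otherwise, if $u_t\in\mathcal W$, set $\hat P_t=\text{Estimate}(S_t)$.
> 3. Otherwise, set $\hat P_t=\hat P_{t-1}$.

**Guarantees.** Define
$$\Psi_R(\delta)=\frac nR\exp\sqrt{\tfrac14\ln^2R+2b\ln\tfrac1\delta},\qquad \Psi_{\rm unif}(\delta)=\exp\sqrt{2b\ln\tfrac1\delta}.$$
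The main technical result is that the rarely updated estimate stays accurate at all times.

**Lemma 1** (Proximity to the retrained pipeline). *Let $\tau\in(0,1)$, $\delta\in(0,1/2)$ and $L=10+\ln(n^4/\delta)$. Under either assumption, for every $g$ and $S_0$,*
$$\Pr\Big(\max_{0\le t\le m}\|\hat P_t-P(S_t)\|>\tau\Big)\le\delta.$$
*The total number of runs, including training, never exceeds $(L/(\beta\tau))^{O(1)}\min\{n,\Psi\}$. Here $\Psi=\Psi_R(\delta/(2n^2))$ under Assumption 1 and $\Psi=\Psi_{\rm unif}(\delta)$ under Assumption 2.*

The exponential mechanism [19] or Gaussian noise [20] turns this into a certificate. In the next theorem, the learner $A$ applies the stated release rule to fresh calls of Estimate. "Accurate" refers to the event of Lemma 1.

**Theorem 1** (Unlearning and accuracy). *Let $\alpha,\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. The following mechanisms are $(\epsilon,\delta)$-unlearning under either assumption.*

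*(a) Tuning. Let $g_1,\dots,g_K$ be arbitrary $[0,1]$-valued scores, with $K\ge2$ and averages $P_1,\dots,P_K$. Track each with $\tau=\alpha\epsilon/(7\ln K)$ and failure probability $\delta/(2K)$. Release $\lambda$ with probability proportional to $\exp(-\epsilon\hat P_{\lambda,t}/(4\tau))$. Whenever the estimates are accurate,*
$$\mathbb E\,P_{Y_t}(S_t)\le\min_\lambda P_\lambda(S_t)+\alpha.$$

*(b) Entire pipelines. Let $g$ return a parameter in the unit ball of $\mathbb R^d$. Track it with $\tau=\alpha\epsilon/\big(6\sqrt{d\ln(5/\delta)}\big)$ and failure probability $\delta/4$. Release $Y_t=\hat P_t+\mathcal N(0,\frac{\alpha^2}{4d}I)$. Whenever the estimate is accurate, every convex $1$-Lipschitz risk $F$ satisfies*
$$\mathbb E\,F(Y_t)\le\mathbb E\,F(g(W))+\alpha,$$
*where $W$ is a uniform $s$-subset of $S_t$.*

*Moreover, in both cases the following holds with probability at least $1-\delta/2$, simultaneously for all $t$. The estimates are accurate, and the law of $Y_t$ given the entire past is $(\epsilon,\delta/2)$-indistinguishable from that of $A(S_t)$.*

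Both results are proved in Appendix A.

#### 3.1.1 Deletion Capacity

The methods of [1, 5] do not keep the training set. We can dispense with it too, at the price of a limit on the number of deletions.

**Theorem 2** (Deletion capacity without the data). *Fix $\beta$, $c\in(0,1)$ and $C>0$. Let $\delta=n^{-C}$ and $(\ln n)^{-C}\le\tau<1$. There is a constant $C'$ such that the following holds for large $n$. Suppose that either*

- *Assumption 1 holds, $R\ge n^c$ and $m\le\sqrt R/(\ln n)^{C'}$; or*
- *Assumption 2 holds and $m\le n^{1-c}$.*

*Then the accuracy guarantee of Lemma 1 is attained by an algorithm that makes at most $(\ln n)^{C'}$ runs, all during training. It stores at most $(\ln n)^{C'}$ vectors and user identifiers, and afterwards reads only the identifiers of departing users.*

The release rules of Theorem 1 apply unchanged. The proof is in Appendix B, and Remark 2 shows that the capacity $\sqrt R$ is optimal up to logarithms.

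**Comparison to previous results.** We compare with the convex methods [1, 4, 5] and with sharding [6].

*Comparison of assumptions.* The convex methods restrict the objective and allow any requests. We allow any bounded pipeline and restrict the requests. Section 4 shows that one cannot drop both restrictions and still save more than logarithmic factors.

*Comparison of computation.* With shards of size $\Omega(n)$, sharding makes $\Omega(n)$ runs over $n/2$ requests. For fixed $K,\alpha,\epsilon,\beta$ and $\delta=n^{-C}$, Theorem 1(a) makes $\tilde O(\sqrt n)$ runs when $R=\Omega(n)$, and $n^{o(1)}$ runs for uniform requests. The remaining cost of Algorithm 1 is $O(n)$ vector operations per run and one lookup per request.

*Comparison of unlearning guarantees.* Our $\delta$ includes the randomness of the requests, so it is important that $\delta$ can be far below $1/n$. Under Assumption 2, conditioning on $j$ named users leaving at $j$ named times multiplies the failure probability by at most $n^j$. The certificate therefore covers an individual outlier, such as the one in the counterexample of [1].

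**Remark 1** (Tuned convex models). Theorem 1(a) does not depend on the dimension of the models being compared. Suppose each candidate's final model is maintained by an unlearner that is $(\epsilon',\delta')$-certified given the past, such as a Newton update with fresh noise. By composition [20], releasing the selected candidate together with its model is $(\epsilon+\epsilon',\delta+\delta')$-unlearning.

## 4 Limits of unlearning arbitrary pipelines

Fix $\beta$, and let $m=\lfloor n/2\rfloor$ and $s=\lfloor(1-\beta)N\rfloor$. Consider two candidates, $0$ and $1$, with scores $g$ and $1-g$. Let $g^0$ and $g^1$ equal $0$ and $1$, respectively, on all sets of size at least $s$, and $1/2$ on smaller sets. Thus one candidate is perfect and the other is useless, but small runs cannot tell which.

Call a learner *sound* if, under both $g^0$ and $g^1$, it picks the perfect candidate with probability at least $0.95$ on every dataset of size between $N$ and $n$. The learner of Theorem 1(a) is sound when $\alpha\le0.04$ and $\delta\le0.01$. A scheme has *cost* $Q$ if it accesses $g$ only through runs, and neither the learner nor the mechanism (over training and all requests) ever makes more than $Q$ of them. Its memory and other computation are unrestricted.

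**Theorem 3** (Lower bounds). *Let $\epsilon\le1$ and $0\le\delta\le0.01$, and consider a sound $(\epsilon,\delta)$-unlearning scheme of cost $Q$.*

*(a) Against uniform requests, $Q\ge\min\{n,\Psi_{\rm unif}(\delta)\}/(\ln n)^{O(1)}$.*

*(b) Against $R$-unpredictable requests with $1\le R\le n/10$, $Q\ge\min\{n,\Psi_R(\delta)\}/(\ln n)^{O(1)}$.*

*The constants depend only on $\beta$. In particular, $Q=\tilde\Omega(n)$ if $R=1$ or if $\delta=0$.*

Theorems 1 and 3 together give the table in Section 1. Indeed, dividing $\delta$ by a constant changes either $\Psi$ by a constant factor. Dividing it by $n^2$ changes $\Psi_R$ by a factor of at most $\beta^{-4\ln n/\ln R}$, which is constant for $R\ge n^{\Omega(1)}$. If $\Psi<n$ then $L=O(\ln^2n)$, and otherwise retraining attains the bound.

*Proof of Theorem 3.* We find a time before which the mechanism makes few runs, and hide a change of winner there.

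Assume that $n$ is large, so that $s\ge n/5$, and that $Q\le n$. In (b) we may assume $R\ge1000\ln n$. Smaller $R$ follows from that case, because the class of requesters only grows and $\Psi_R\ge n/\sqrt R$.

The *null run* is the mechanism's execution with pipeline $g^0$ and uniform requests, which are admissible in both cases. By soundness and unlearning, at every time $t$ it has
$$\Pr(Y_t=0)\ge1-0.05e-0.01\ge0.85.$$
Let $q_t$ be its expected number of runs at time $t$, so that $\sum_tq_t\le Q$.

*Step 1: a quiet time.* Let $M=\lfloor\beta N/(8\log_2n)\rfloor$. Put $h=M$ in (a), and $h=\lceil30\sqrt{R\ln n}\rceil\le\min\{R,M\}$ in (b). Let $k\ge0$ be the least integer with
$$h\beta^k\le\frac{M}{1000\,Q\log_2n}. \tag{2}$$
If $h\beta^k<1$, minimality gives $Q>\beta M/(1000\log_2n)$ and we are done. So assume $h\beta^k\ge1$, which implies $k+1\le\log_2n$.

For an integer $0\le x<h$, let $c(x)=\#\{1\le j\le k:h\beta^j\le x\}$. If $c(x)=c$ then $x<h\beta^{k-c}$, so at most $2h\beta^{k-c}$ integers share this value. Hence
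$$\sum_x3\beta^{c(x)}\le6(k+1)h\beta^k\le0.006M/Q.$$
Averaging over the $M$ times in $(m-M,m]$ gives one time $t$ with
$$\sum_{0\le x<h}3\beta^{c(x)}q_{t-x}\le0.01. \tag{3}$$
Fix this $t$. A user who leaves at time $t-x$, with $x\ge0$, has *lag* $x$.

*Step 2: a random instance.* We choose hidden users $T=\{z_1,\dots,z_k\}$ and a *gate*, which is open or closed on each set $V$. For $|V|\ge s$, let $g(V)=1$ if the gate is open and $V\cap T=\emptyset$, and let $g(V)=0$ otherwise. For $|V|<s$, let $g(V)=1/2$.

- In (a), choose $z_1,\dots,z_k$ and a set $T_0$ of $k_0=\lceil5\ln(100Q)\rceil$ further users uniformly without replacement. The gate is open when $V\cap T_0=\emptyset$. Requests are uniform.
- In (b), choose disjoint uniform sets $G_+,G_-$ of size $2R$, and distinct uniform $z_1,\dots,z_k\in G_-$. The gate is open when $|V\cap G_+|-|V\cap G_-|\ge h/10$. Requests are uniform among the remaining users outside $G_+\cup G_-$ through time $t-h$. They are then uniform in what remains of $G_-$ for $h$ steps, and uniform among all remaining users afterwards. This requester is $R$-unpredictable.

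Let $\mathcal A$ be the event that each $z_j$ has lag less than $h\beta^j$ and, in (a), that each member of $T_0$ has lag less than $h$. Place $z_k$ first, then $z_{k-1}$, and so on. Since $h\beta^j\ge2^{k-j}\ge2(k-j)$, at least $h\beta^j/2$ positions are free for $z_j$. Thus $\pi=\Pr(\mathcal A)$ satisfies
$$\pi\ge\beta^{k(k+1)/2}\Big(\frac h{2n}\Big)^{k+k_0}\ \text{ in (a)},\qquad \pi\ge\prod_{j=1}^k\frac{h\beta^j}{4R}\ge\beta^{k(k+1)/2}R^{-k/2}\ \text{ in (b)}. \tag{4}$$

*Step 3: the mechanism misses the change.* Condition on any lags of the hidden users that $\mathcal A$ allows. The conditional law is invariant under relabeling users. Therefore $u_{1:t}$ is a uniformly random sequence, and running the mechanism on it with $g^0$ reproduces the null run up to time $t$. We make three claims about a run on a set $V$ with $|V|\ge s$.

1. *A run of the null run at a time at most $t-h$ finds the gate open with probability at most $0.01/Q$.* In (a), $T_0$ is uniform among the remaining users, so the probability is at most $(4/5)^{k_0}$. In (b), the counts $|V\cap G_\pm|$ are hypergeometric with equal means. By Hoeffding's inequality [21], each deviates from its mean by $h/20$ or more with probability at most $2e^{-h^2/(400R)}\le2n^{-2}$.
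2. *A run of the null run at time $t-x$, with $0\le x<h$, avoids $T$ with probability at most $3\beta^{c(x)}$.* At least $c(x)$ members of $T$ leave later, and they are uniform among the remaining users. The fraction of remaining users outside $V$ is at most $\beta+(2M+1)/N\le\beta(1+1/\log_2n)$.
3. *A run made by $A(S_t)$ with pipeline $g^1$ finds the gate closed with probability at most $0.01/Q$.* In (a), $T_0$ has left. In (b), given the requests, $G_+$ and $G_-\cap S_t$ are uniform subsets of $S_t$ of sizes $2R$ and $2R-h$. The two means differ by $h|V|/|S_t|\ge h/5$, and the same deviation bound applies.

By claims 1 and 2 and inequality (3), the executions with $g$ and $g^0$, using the same coins, agree through time $t$ with probability at least $0.98$. Hence $\Pr(Y_t=0\mid\mathcal A)\ge0.83$. All of $T$ has left by time $t$, so claim 3 and soundness give $\Pr(A(S_t)=0\mid\mathcal A)\le0.06$.

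For each fixed instance, $\mathcal A$ is an event about $u_{1:t}$. Apply Definition 1 to the event "$\mathcal A$ holds and the output is $0$", and average over instances. This gives $0.83\pi\le0.06e\pi+\delta$, so $\pi\le2\delta$.

*Step 4: solving for $Q$.* We have $k\ge1$. In (a) this follows from (2), and in (b) the value $k=0$ would give $\pi=1$. Put $\xi=b(k+1)$. Minimality in (2) gives
$$Q>\frac{\beta^2Me^{\xi}}{1000\,h\log_2n}. \tag{5}$$

In (b), combining (4) with $\pi\le2\delta$ gives $\xi^2+\xi\ln R\ge2b\ln(1/\delta)$. Thus $e^\xi\ge\sqrt R\,\Psi_R(\delta)/n$, and (5) proves the claim.

In (a), inequality (5) gives $\xi\le X$ for some $X=\ln Q+\Theta(\ln\ln n)$. Also $k+k_0=O(X)$ and $\ln(2n/h)=O(\ln\ln n)$. Then (4) gives
$$2b\ln(1/\delta)\le X^2+O(X\ln\ln n),$$
so $\sqrt{2b\ln(1/\delta)}\le\ln Q+O(\ln\ln n)$. ∎

**Remark 2** (Capacity without re-runs). Let $s\ge n/5$ and $1000\ln n\le R\le n/10$. Suppose a sound scheme has cost at most $n$ and makes no runs after training. Steps 2 and 3 with $k=0$ and $t=h$ show that it is not $(1,0.01)$-unlearning for $\lceil30\sqrt{R\ln n}\rceil$ requests under Assumption 1.

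## 5 Discussion

The failure found in [1] can be repaired without understanding the tuning procedure. It is enough to average the procedure over subsamples, randomize its final choice, and watch a short list of users. The cost is then set by the requests. Unpredictability $R$ saves a factor of $\sqrt R$, and uniform requests save almost a factor of $n$. The slack $\delta$ is essential, since at $\delta=0$ even uniform requests force nearly one run each.

The results have limits. We certify the averaged and randomized pipeline, and not a single run on all the data. As in [1, 5], the certificate covers the releases and not the internal state. A lower bound on $R$ must be known. Tightness is proved for fixed $\beta$, $\alpha$ and $\epsilon$. We have not optimized the polynomial dependence on these parameters or on $d$, the constants are large, and we report no experiments.

Finally, every stage must be something that can be run again. Choices made by a human analyst who has looked at the data remain outside this framework.

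## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Two auxiliary lemmas

We use the Bernstein form of Pinelis's inequality [22, Theorem 3.4]. Suppose martingale differences $d_j$ in a separable Hilbert space satisfy $\|d_j\|\le c$ and $\sum_j\mathbb E[\|d_j\|^2\mid\text{past}]\le\sigma^2$ almost surely. Then
$$\Pr\Big(\Big\|\sum_jd_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2cx/3}\Big). \tag{6}$$

**Lemma 2** (One deletion). *Let $W$ be a uniform $p$-subset of $X$, where $1\le p<|X|$, and put $\omega=1-p/|X|$. Write $\bar f(X)=\mathbb Ef(W)$, $\Delta_u=\bar f(X\setminus\{u\})-\bar f(X)$ and $\chi_u=\mathbf 1[u\notin W]/\omega-1$. Then $\Delta_u=\mathbb E[f(W)\chi_u]$ and $\sum_{u\in X}\Delta_u=0$. Moreover:*

*(a) If $\|f\|\le1$, then $\sum_u\|\Delta_u\|^2\le1/\omega$.*

*(b) If $0\le f\le1$ and $\mu=\bar f(X)>0$, then $\bar f(X\setminus\{u\})\le\mu/\omega$ and $\sum_u(\Delta_u/\mu)^2\le\ln(1/\mu)/\omega^2$.*

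*Proof.* Conditioned on $u\notin W$, the set $W$ is uniform in $X\setminus\{u\}$. This gives the formula for $\Delta_u$ and the first bound in (b). Also $\sum_u\chi_u=0$.

The $\chi_u$ are exchangeable, sum to zero and have variance $(1-\omega)/\omega$. Their Gram matrix therefore has norm $\frac{1-\omega}\omega\cdot\frac{|X|}{|X|-1}\le1/\omega$. Applying this to each coordinate of $f$ proves (a).

For (b), let $\xi_u=\mathbf 1[u\notin W]$. Every $U\subseteq X$ satisfies $\mathbb E\prod_{u\in U}\xi_u\le\omega^{|U|}$ and $\mathbb E\prod_{u\in U}(1-\xi_u)\le(1-\omega)^{|U|}$. If the numbers $c_u$ share a sign, then $\prod_ue^{c_u\xi_u}$ is a nonnegative combination of products of one of these two types. Its mean is thus at most its value for independent $\xi_u$, and Hoeffding's lemma gives
$$\mathbb E\exp\sum_uc_u(\xi_u-\omega)\le e^{\|c\|^2/8}.$$
Jensen's inequality under the law with density $f/\mu\le1/\mu$ now yields
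$$\sum_uc_u\,\omega\Delta_u/\mu\le\ln(1/\mu)+\|c\|^2/8.$$
Take $c_u=4\omega\max\{\Delta_u,0\}/\mu$, then $c_u=4\omega\min\{\Delta_u,0\}/\mu$, and add the two results. ∎

**Lemma 3** (Small increments). *Let $L\ge2$. Let $x_t(u)$, for $u\in S_{t-1}$, be vectors determined before request $t$, with $\sum_u\|x_t(u)\|^2\le v$. Suppose that either*

- *Assumption 1 holds and $h\le a\sqrt{R/v}$; or*
- *Assumption 2 holds, $h\le a^2N/v$ and $\|\sum_ux_t(u)\|\le v/a$.*

*Then for any fixed interval $I$ of at most $h$ times, with probability at least $1-2e^{-L}$,*
$$\Big\|\sum_{t\in I}x_t(u_t)\,\mathbf 1[\|x_t(u_t)\|\le a]\Big\|\le3aL.$$

*Proof.* We may assume $h\ge1$. In the first case, each summand has conditional second moment at most $v/R$, and hence conditional mean of norm at most $\sqrt{v/R}$. In the second case, the second moment is at most $v/N$. The vectors discarded by the indicator have total norm at most $v/a$, so the mean has norm at most $2v/(aN)$.

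In both cases the means sum to norm at most $2a$, and the second moments sum to at most $a^2$. Apply (6) to the centered summands with $c=2a$ and $x=2aL$. ∎

### A.2 Proof of Lemma 1: parameters and number of runs

Set
$$\zeta=\frac\tau{18L},\quad r=s+\Big\lceil\frac{\beta N}L\Big\rceil,\quad H=\frac{9L}{\beta\zeta^2},\quad J=\Big\lceil\frac{2e^6L}\zeta\Big\rceil,\quad B=\lceil3H(L+\ln J)\rceil.$$
Under Assumption 1, let $y>0$ solve $y^2+y\ln R=2b\ln(2n^2/\delta)$, and put $k=1+\lceil y/b\rceil$. Under Assumption 2, put $k=5+\lceil\sqrt{2\ln(1/\delta)/b}\rceil$ and write $R=N$. Next set
$$\varphi=\frac{\zeta\beta^k}{2e^6},\qquad v=\frac{4\ln(1/\varphi)}{\beta^2},\qquad\Gamma=\frac{32e^6HL^4v^2}\zeta.$$
Let $h=\sqrt R/\Gamma$ under Assumption 1 and $h=N/\Gamma$ under Assumption 2. Finally, let $w=\lfloor h\beta^k/2\rfloor$. We call the multiples of $w$ in $[0,m]$ *ticks*.

Since $bk\le\sqrt{2bL}+6b$, each of $H,J,B,v,\Gamma$ is at most $(L/(\beta\tau))^{O(1)}$. By the choice of $k$,
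$$n\beta^{-k}/h\le2\Gamma\beta^{-6}\Psi. \tag{7}$$

If $w=0$ or $\beta N<L$, the algorithm skips the probes and calls Estimate after every request. This is accurate by event (E1) below and costs at most $nB$ runs. The cost is within the claimed bound, because in these cases $n<2n\beta^{-k}/h$ or $n<2L/\beta$.

From now on assume $w\ge1$ and $\beta N\ge L$. Then $w\ge h\beta^k/4$, $k\le\log_2n\le L$ and $\nu\ge\beta/L$. Every set $X$ with $|X|\ge N$ satisfies
$$1-r/|X|\ge\beta(1-2/L)\ge\beta/2. \tag{8}$$

The number of probes is
$$Z\le J(\lceil\beta^{-k}\rceil+m/w)\le4Jn\beta^{-k}/h\le2Jn.$$
Each probe lists at most $H$ users, and each listed user triggers at most one call to Estimate. There are thus at most $BZ(H+2)$ runs. Together with (7), this proves the bound on the number of runs.

### A.3 Proof of Lemma 1: accuracy

For a uniform $r$-subset $V$ of $X$, define
$$\mu_i(X)=\Pr(\|D_i(V)\|>\zeta),\qquad\tilde\mu_i(X)=\varphi+(1-\varphi)\mu_i(X).$$
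Given its size, $V\setminus\{i\}$ is a uniform subset of $X\setminus\{i\}$ with at least $s$ elements. Therefore $D_i(X)=\mathbb ED_i(V)$. Since $\|D_i\|\le2$,
$$\|D_i(X)\|\le\zeta+2\mu_i(X). \tag{9}$$
We will show that $\mu_i(S_t)\le\zeta$ whenever $i$ is not on the watch list.

Let $x^i_t(u)=\tilde\mu_i(S_{t-1}\setminus\{u\})/\tilde\mu_i(S_{t-1})-1$. By Lemma 2(b) and (8),
$$\sum_ux_t^i(u)=0,\qquad\sum_ux^i_t(u)^2\le v,\qquad1+x^i_t(u)\le\frac1{\beta(1-2/L)}.$$
Say that $i$ *jumps* at time $t$ if $|x^i_t(u_t)|>1/L$. At most $L^2v$ users would cause a jump, so a jump has conditional probability at most $L^2v/R$.

**Four likely events.**

(E1) *Every call to Estimate has error at most $\tau/2$.* By (6), each call fails with probability at most $2e^{-B\tau^2/11}\le2e^{-L}$.

(E2) *Every probe has $\|\hat D_i-D_i(V)\|\le\zeta/3$ for all $i\in V$.* By Lemma 2, the terms of $\hat D_i$ are unbiased. They have norm and second moment at most $1/\nu$. By (6), each estimate fails with probability at most $2e^{-B/(3H)}\le2e^{-L}/J$.

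Say that a probe *hits* $i$ if $\|D_i(V)\|>\zeta$. On (E2), every flagged user has $\|D_i(V)\|>\zeta/3$. By Lemma 2(a) there are at most $9/(\nu\zeta^2)\le H$ such users, so every user who is hit is listed.

(E3) *For each $i$, as long as no probe has hit $i$, the sum of $\mu_i$ over the probes made so far is less than $L$.* Since $(1-\mu)e^\mu\le1$, the indicator of no hit times the exponential of this sum is a nonnegative supermartingale. By the maximal inequality, the failure probability is at most $e^{-L}$ for each $i$.

(E4) *The conclusion of Lemma 3 holds on every interval of at most $h$ times, for each sequence $x^i_t$ with $a=1/L$, and for $x_t(u)=D_u(S_{t-1})$ with $a=3\zeta$.* For the last sequence, Lemma 2 gives sum zero and squared sum at most $1/\beta$. The hypotheses of Lemma 3 hold because $\Gamma\ge\max\{L^2v,H\}$.

These events all hold except with probability $11n^3e^{-L}\le\delta/2$. Assume that they do. If $0\le t-t'\le h$ and $i$ jumps at most $j\le k$ times in $(t',t]$, then (E4) and $1+x\le e^x$ give
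$$\tilde\mu_i(S_t)\le e^3\big(\beta(1-2/L)\big)^{-j}\tilde\mu_i(S_{t'})\le e^6\beta^{-j}\tilde\mu_i(S_{t'}). \tag{10}$$

**An unnoticed user must jump at every time scale.** Suppose that $i$ is unlisted after time $t$ and that $\mu_i(S_t)>\zeta$. Let $t_*\le t$ be the latest tick. Let $\sigma_i$ be the first time at which $\mu_i\ge\varphi$, so that $\sigma_i\le t$. For $1\le j\le k$, let
$$I_j=(t_*-w\beta^{-j},\ t_*+w).$$
This interval contains at most $2w\beta^{-j}\le h\beta^{k-j}$ integers. We claim that $i$ jumps at least $j$ times in $I_j$ strictly after $\sigma_i$.

The ticks in $[t_*-w\beta^{-j},t_*]$ carry at least $J\beta^{-j}$ probes. If this interval reaches time $0$, the training probes alone suffice. By (E2) and (E3), one of these ticks $t'$ has $\mu_i(S_{t'})<L\beta^j/J$, and so
$$\tilde\mu_i(S_{t'})\le\zeta\beta^je^{-6}.$$
If $t'<\sigma_i$, replace $t'$ by $\sigma_i-1$. The displayed bound still holds, because $\tilde\mu_i\le2\varphi$ at that time. Since $\tilde\mu_i(S_t)>\zeta$, inequality (10) forces more than $j$ jumps in $(t',t]$. At most one of them occurs at or before $\sigma_i$, which proves the claim.

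**This pattern is rare.** The claim supplies distinct jump times $t_1\in I_1,\dots,t_k\in I_k$, all after $\sigma_i$. Fix such times. The event $\sigma_i<\min_jt_j$ is determined before the first of them, and each jump has conditional probability at most $L^2v/R$. Summing over the choices of times, the pattern has probability at most
$$\Pr(\sigma_i\le m)\,\eta^k\beta^{k(k-1)/2},\qquad\eta=hL^2v/R, \tag{11}$$
for each user $i$ and tick $t_*$.

Under Assumption 1, $\eta\le R^{-1/2}$. The sum of (11) over users and ticks is then at most
$$n^2\exp\Big(-\frac{y\ln R+y^2}{2b}\Big)=\frac\delta2.$$

Under Assumption 2, $\mu_i(S_t)$ is a martingale by Lemma 2, and $\sum_i\mu_i(S_0)\le H$ by Lemma 2(a). The maximal inequality gives $\sum_i\Pr(\sigma_i\le m)\le H/\varphi$. There are at most $n/w\le8\Gamma\beta^{-k}$ ticks, and $\eta=L^2v/\Gamma\le1$. The sum of (11) is at most
$$\frac H\varphi\cdot8\Gamma\beta^{-k}\cdot\eta^2\beta^{k(k-1)/2}=\tfrac12\beta^{k(k-5)/2}\le\frac\delta2.$$

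**Conclusion.** With probability at least $1-\delta$, events (E1)–(E4) hold and every unlisted user has $\mu_i(S_t)\le\zeta$ at all times. By (9), each unlisted departure then moves $P$ by at most $3\zeta$. At any time, fewer than $w\le h$ users have left since the last call to Estimate, and all of them were unlisted. By (E4), they have moved $P$ by at most $9\zeta L=\tau/2$ in total. Adding the error in (E1) completes the proof. ∎

### A.4 Proof of Theorem 1

By Lemma 1, all estimates are accurate at all times with probability at least $1-\delta/2$. Condition on any past at which the current estimates are accurate. If the fresh estimates of $A(S_t)$ are also accurate, each differs from the mechanism's by at most $2\tau$.

In (a), the selection weights then differ by a factor of at most $e^{\epsilon/2}$, and the selection probabilities by a factor of at most $e^\epsilon$. The fresh estimates fail with probability at most $\delta/2$.

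In (b), Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta')}/\epsilon$ makes means at distance at most $\Delta$ $(\epsilon,\delta')$-indistinguishable [20, Theorem A.1]. Our noise meets this condition with $\Delta=2\tau$ and $\delta'=\delta/4$. The fresh estimate fails with probability at most $\delta/4$.

In both cases the conditional laws are $(\epsilon,\delta/2)$-indistinguishable. Averaging over the past gives Definition 1.

It remains to prove accuracy. A Gibbs distribution on $K$ values at temperature $4\tau/\epsilon$ has mean within $(4\tau/\epsilon)\ln K$ of their minimum. The excess score in (a) is therefore at most $2\tau+(4\tau/\epsilon)\ln K\le\alpha$. In (b), the Lipschitz property gives $\mathbb EF(Y_t)\le F(P(S_t))+\tau+\alpha/2$, and Jensen's inequality gives $F(P(S_t))\le\mathbb EF(g(W))$. ∎

## Appendix B: Proof of Deletion Capacity (Theorem 2)

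Use $\zeta,r,H,J,B,\varphi,v$ from Appendix A.2, now with the constant $k=\lceil3(C+2)/c\rceil$.

**The algorithm.** During training, make $Z=\lceil L(2/\beta)^k/\varphi\rceil=O(J)$ probes of $S_0$. The resulting list has $|\mathcal W|\le HZ$, which is polylogarithmic. Store $\mathcal W$, and store $\text{Estimate}(S_0\setminus T)$ for every $T\subseteq\mathcal W$ with $|T|\le\min\{k,m\}$. At time $t$, return the entry for $T_t=\mathcal W\cap\{u_1,\dots,u_t\}$, or $0$ if there is none. The number of runs and the storage are polylogarithmic.

**The entry exists.** Write $R=N$ under Assumption 2. In both cases $m/R\le2n^{-c/2}$. An event with conditional probability at most $(\ln n)^{O(1)}/R$ at each step therefore occurs $k$ or more times with probability at most
$$\big(m(\ln n)^{O(1)}/R\big)^k\le n^{-ck/3}\le n^{-C-2}. \tag{12}$$
In particular, $|T_m|\le k$ except with this probability.

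**The entry is accurate.** As in Appendix A.3, events (E1)–(E3) hold for the training phase except with probability $O(n^2e^{-L})=o(\delta)$. Condition on such a training phase. Every unlisted $i$ has $\mu_i(S_0)<\varphi(\beta/2)^k$. By Lemma 2(b) and (8), it has $\mu_i(S_0\setminus T)\le\varphi$ for every stored $T$.

Fix a stored $T$ and start from $X_0^T=S_0\setminus T$. At time $t$, remove $u_t$ if it is unlisted and $|X^T_{t-1}|>N$. Otherwise do nothing. Note that $X^T_t=S_t$ when $T=T_t$.

Consider the increments of $P(X_t^T)$ and the relative increments of $\tilde\mu_i(X_t^T)$. These are the increments of Appendix A.3, set to zero on $\mathcal W$, or zero everywhere once the process has stopped. Their squared norms sum to at most $v$. By Lemma 2 and Cauchy–Schwarz, their sum over $u$ has norm at most $\sqrt{|\mathcal W|v}$. Lemma 3 therefore applies with $h=m$ and with $(|\mathcal W|+1)v$ in place of $v$, provided $C'$ and $n$ are large. Its conclusion holds for all $T$, all these sequences and all initial intervals, except with probability $n^2(\ln n)^{O(1)}e^{-L}=o(\delta)$.

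By (12) and a union bound, except with probability $o(\delta)$, no user jumps more than $k$ times in any of these processes. Inequality (10) then gives, for every unlisted $i$,
$$\mu_i(X_t^T)\le2\varphi e^6\beta^{-k}=\zeta.$$
By (9), every increment of $P(X_t^T)$ has norm at most $3\zeta$. Lemma 3 now gives
$$\|P(X_t^T)-P(S_0\setminus T)\|\le9\zeta L=\tau/2.$$
Take $T=T_t$ and add the error in (E1). For large $n$, the total failure probability is at most $\delta$. ∎
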